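# Learning to coordinate: Camps that only their members can learn

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two players repeatedly choose between 0 and 1, and "learn" each other if their choices eventually always agree. Montagna and Osherson found two camps of computable players, each internally coordinated, such that no computable player that learns all of one camp learns any member of the other. We construct infinitely many camps whose only computable learners are their own members. Members of different camps agree only finitely often, and every computable player outside a camp agrees only finitely often with some of its members. An oracle allows an outsider to learn a camp exactly when the oracle is high or of PA degree, in which case it suffices for learning every total computable player. For randomized players whose oracle is neither high nor PA, we give a sharp bound on the probabilities of learning different camps. Finally, a randomized player that has no oracle and is almost surely total cannot guarantee an expected frequency of agreement above one half with two camps.

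## 1 Introduction

Every evening Ada tunes her radio to one of two channels, hoping that a distant operator has picked the same one. In the morning each finds out what the other did. Ada has "learned" her partner if, from some evening on, they never miss each other again. Now suppose that the operators belong to clubs, and that any two members of a club learn each other. Ada is not told who is on the air, and would like a policy that succeeds with the whole of one club. Must she behave exactly like a member? Can she stay in touch with anyone in another club? Would it help her to toss coins, or to consult a source of uncomputable advice?

The paradigm behind these questions is due to [Montagna & Osherson, 1999]. Their principal result provides two camps of computable players such that a computable player that learns all of one camp learns nobody in the other. The result depends on the learner being deterministic and unaided. As we show in Section 6.3, the two camps built in their proof can be learned together with probability one by tossing coins, and also with the help of any uncomputable oracle whatever.

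The present paper constructs infinitely many camps that withstand such help as far as is possible. The only computable players that learn a camp are its members, and every other computable player meets some of those members only finitely often. The members remain the only learners when we admit any oracle that is neither high nor of PA degree. The excluded oracles suffice to learn all total computable players, so no camps can withstand them. For randomized players with an admitted oracle, the probabilities of learning that can be guaranteed in the various camps sum to at most one. For randomized players that have no oracle and are almost surely total, we also bound the frequency of meetings.

The closest later work is [Case *et al.*, 2005], which shows that random bits enlarge the power of coordinators, and compares randomized coordinators with teams. A first-order version of the paradigm appears in [Agostini *et al.*, 2000]. Other forms of mutual prediction are studied in [Case & Kötzing, 2008, Skapinakis, 2024], and game-theoretic obstacles to cooperating with adaptive partners in [Loftin & Oliehoek, 2022]. We know of no earlier strengthening of the result on two camps.

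Several of our tools are borrowed. From Montagna and Osherson come the ideas of letting a new player imitate a given one for a while, and of then spending a few rounds to distinguish it from its predecessors. Identification by enumeration is from [Gold, 1967], and diagonalization against a computable martingale from [Schnorr, 1971]. The alternative "high or PA" comes from [Jockusch, 1972]. Our Lemma (19) adapts Jockusch's argument to an interactive opponent that is randomized and may be partial.

Sections 2 and 3 present the paradigm and some known facts. Section 4 states the theorem and builds the camps, and Section 5 treats oracles and coins. Section 6 shows that the theorem is sharp in several respects.

## 2 The paradigm

### 2.1 Notation

The set of natural numbers is $N$, and the set of finite binary sequences is *BISEQ*. For a finite or infinite sequence $y$, we write $y(k)$ for its entry in position $k$ (starting from 0) and $y[k]$ for its initial segment of length $k$. The length of $\sigma$ is $|\sigma|$, concatenation is $*$, and $\sigma\subseteq\tau$ means that $\tau$ extends $\sigma$. Two infinite sequences are *finite variants* if they differ in only finitely many positions. We fix an acceptable numbering $\varphi_u$ of the partial computable functions.

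### 2.2 Players and learnability

A *strategy* is a partial function from *BISEQ* to $\{0,1\}$. Its argument is the record of the opponent's moves. A *player* is a partial computable strategy.

(1) DEFINITION: The *game* between strategies $a,b$ consists of the sequences $R\langle a,b\rangle$ and $R\langle b,a\rangle$ given by
$$R\langle a,b\rangle(k)=a(R\langle b,a\rangle[k]),\qquad R\langle b,a\rangle(k)=b(R\langle a,b\rangle[k]).$$
Round $k$ is *completed* if both values are defined. The game stops at the first round that is not completed. In a completed round, $a$ and $b$ *meet* if the two values are equal, and *miss* otherwise.

(2) DEFINITION: Strategy $a$ *learns* $b$ if they meet in all but finitely many of the rounds $k\in N$. It *learns* a set of strategies if it learns each member. It *shuns* $b$ if they meet in only finitely many rounds. We put
$$\mathit{freq}(a,b)=\limsup_{n\to\infty}\frac{|\{k<n : a \text{ and } b \text{ meet in round } k\}|}{n}.$$

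Learning and shunning are symmetric. A total strategy meets itself in every round.

(3) DEFINITION: Let $f$ be a strategy, and let $q,g$ be total strategies.

- (a) The *reply* of $f$ to $\sigma$ is $\hat f(\sigma)=(f(\sigma[0]),\dots,f(\sigma[|\sigma|-1]))$, provided these values are defined.
- (b) $f$ *starts with* $\sigma$ if $f(\tau)=\sigma(|\tau|)$ whenever $|\tau|<|\sigma|$.
- (c) $f$ *passes for $q$ against $g$* if the game between $f$ and $g$ is identical to the game between $q$ and $g$.

The following observation is immediate by induction, and will be used without comment. For $\sigma,\tau$ of length $n$, the first $n$ moves of $a$ and $b$ in their game are $\sigma$ and $\tau$, respectively, just in case $\hat a(\tau)=\sigma$ and $\hat b(\sigma)=\tau$.

### 2.3 Oracles and coins

An *oracle* is an infinite binary sequence $X$. An *$X$-player* is a strategy that is partial computable in $X$.

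(4) DEFINITION: A *randomized $X$-player* is a program $c$ with access to $X$ and to an infinite sequence $\rho$ of fair coin tosses. It determines a strategy $c_\rho$ for each $\rho$. If $X$ is computable we speak simply of a *randomized player*. We say that $c$ *never stalls* if $c_\rho$ is total for almost every $\rho$. For a total player $a$ and a nonempty set $A$ of total players, put
$$L(c,a)=\Pr(c_\rho\text{ learns }a),\qquad L(c,A)=\inf_{a\in A}L(c,a),$$
$$U(c,a)=\mathrm E\,[\mathit{freq}(c_\rho,a)],\qquad U(c,A)=\inf_{a\in A}U(c,a).$$

Thus $L(c,A)$ and $U(c,A)$ are what $c$ can guarantee against an unknown member of $A$.

(5) DEFINITION: Let $\delta(x)=\min(\varphi_x(x),1)$, undefined when $\varphi_x(x)$ is. An oracle $X$ is *PA* if it computes a total $\{0,1\}$-valued extension of $\delta$. It is *high* if $\emptyset''\le_T X'$. It is *modest* if it is neither high nor PA.

Computable oracles are modest. For background on these notions see [Downey & Hirschfeldt, 2010].

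## 3 Elementary facts about learnability

We rely on two published results.

(6) LEMMA:

- (a) [Jockusch, 1972] If $X$ is high or PA, then there is a uniformly $X$-computable list of infinite binary sequences that includes all the computable ones.
- (b) [de Leeuw *et al.*, 1956, Sacks, 1963], relativized to $X$. If a fixed infinite binary sequence $y$ is computable in $X\oplus\rho$ for a set of $\rho$ of positive measure, then $y$ is computable in $X$.

Given a list $q_0,q_1,\dots$ of total strategies, the *enumeration method* proceeds as follows. When its own past moves are $\sigma$ and those of its opponent are $\tau$, it plays $q_m(\sigma)$ for the least $m\le|\tau|$ with $\hat q_m(\sigma)=\tau$, and plays 0 if there is no such $m$. Against a member of the list, it settles on the first entry that is never refuted, and so learns its opponent. This remains true if the method is adopted only after finitely many rounds. Identifying *BISEQ* with $N$, we obtain from Lemma (6)a:

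(7) PROPOSITION: If $X$ is high or PA, then some total $X$-player learns every total player.

## 4 Uncooperativeness

The result to be improved is the following.

(8) PROPOSITION: [Montagna & Osherson, 1999, Proposition 17] There are infinite sets $A,B$ of total players such that:

- (a) any two members of the same set learn each other;
- (b) a player that learns one of the sets learns no member of the other.

Here is our main result.

(9) THEOREM: There are pairwise disjoint, infinite sets $A_0,A_1,\dots$ of total players such that the following hold for every $i$.

- (a) Any two members of $A_i$ learn each other. Every member of $A_i$ shuns every member of $A_j$, for all $j\ne i$.
- (b) Every player outside $A_i$ shuns infinitely many members of $A_i$.
- (c) For every oracle $X$, some $X$-player outside $A_i$ learns $A_i$ if and only if $X$ is high or PA.
- (d) If $X$ is modest, $c$ is a randomized $X$-player, and $b\in A_i$, then
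$$L(c,b)+\sum_{j\ne i}L(c,A_j)\le 1.$$
- (e) If $c$ is a randomized player that never stalls, then there are numbers $p_j\ge0$ with sum $p\le1$ such that
$$U(c,A_j)\le p_j+\frac{1-p}{2}\quad\text{for all } j.$$
In particular, $U(c,A_i)+U(c,A_j)\le1$ for all $j\neq i$.

We call the $A_i$ *camps*. Clauses (a) and (b) already strengthen Proposition (8). They show that a player that merely meets each member of one camp infinitely often belongs to that camp, and hence meets each member of every other camp only finitely often.

Clause (d) yields a version of Proposition (8)b for teams, by a familiar passage from teams to probabilities (compare [Pitt, 1989]).

(10) COROLLARY: Let $X$ be modest, and let $k\ge1$. Suppose that a team of $k$ many $X$-players covers $k$ of the camps, in the sense that each member of these camps is learned by someone on the team. Then nobody on the team learns any member of any further camp.

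*Proof:* Let $c$ follow a member of the team chosen uniformly at random. Then $L(c,A_j)\ge1/k$ for each of the $k$ camps. By (9)d, $L(c,b)=0$ for every $b$ in a further camp. ■

The camps will be generated by a sequence of players called founders. Each founder recognizes the earlier ones, and treats strangers to a sequence of moves that is hard to predict. Later founders have harder sequences. It will turn out that an opponent with a modest oracle can keep up only by passing for one of finitely many early founders.

### 4.1 Sequences that are hard to predict

Let $h_0,h_1,\dots$ list the computable infinite binary sequences, and let $c^0,c^1,\dots$ list the randomized players that never stall. These lists need not be effective, since each founder will use only finitely many of their entries. Fix a computable bijection $\kappa$ from $N\times N$ onto the powers of 2, which we call *coding rounds*.

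(11) DEFINITION: An infinite binary sequence $y$ *carries* $h_e$ if $y(\kappa(e,x))=h_e(x)$ for all but finitely many $x$.

(12) LEMMA: For every $t$ there is a computable infinite binary sequence $z_t$ such that:

- (a) $z_t$ carries $h_e$ for every $e\le t$;
- (b) for every $r\le t$, almost every $\rho$, and every finite variant $y$ of $z_t$, the set $\{k: c^r_\rho(y[k])=y(k)\}$ has upper density at most $1/2$.

*Proof:* Effectively list as $w_0,w_1,\dots$ the triples $w=(r,\eta,\lambda)$ with $r\le t$, $\eta\in\mathit{BISEQ}$, and $\lambda\in(0,1)$ rational. Given $w,\sigma,\rho$, call a number $k$ with $|\eta|\le k<|\sigma|$ a *hit* if $c^r_\rho$ returns $\sigma(k)$ on the sequence obtained from $\sigma[k]$ by overwriting its first $|\eta|$ entries with $\eta$. Let $K_w(\sigma,\rho)$ be the product, over the non-coding $k$ in this range, of $1+\lambda$ for each hit and $1-\lambda$ for each other $k$. Put
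$$M_w(\sigma)=\mathrm E\,[K_w(\sigma,\rho)],\qquad M(\sigma)=\sum_n2^{-n-1}M_{w_n}(\sigma).$$

Since $c^r$ never stalls, $M_w(\sigma)$ can be computed to any desired accuracy by running $c^r$ until it has halted on the relevant inputs with probability close to 1. The same holds for $M(\sigma)$, because $M_w(\sigma)\le2^{|\sigma|}$. Moreover, $M$ has value 1 on the empty sequence, and $M(\sigma*0)+M(\sigma*1)=2M(\sigma)$. If $|\sigma|$ is a coding round, then $M(\sigma*0)=M(\sigma*1)=M(\sigma)$.

Define $z_t$ by recursion. Let $z_t(\kappa(e,x))$ be $h_e(x)$ if $e\le t$, and 0 otherwise. At a non-coding $k$, use approximations to $M$ to choose a bit with $M(z_t[k+1])\le M(z_t[k])+2^{-k}$. Then $z_t$ is computable, (a) holds, and $M(z_t[k])\le3$ for all $k$.

For each $w$, the sequence $M_w(z_t[k])$ is therefore bounded, so $\sum_{k\geq1} K_w(z_t[k],\rho)/k^2$ has finite expectation. Hence, for almost every $\rho$ and all $w$, we have $K_w(z_t[k],\rho)\le k^2$ for all large $k$. Fix such a $\rho$, some $r\le t$, and a finite variant $y$ of $z_t$. Let $\eta$ be an initial segment of $y$ that covers all its differences from $z_t$. Let $m_k$ count the $n<k$ with $c^r_\rho(y[n])=y(n)$. The product $K_{(r,\eta,\lambda)}(z_t[k],\rho)$ omits only $O(\log k)$ rounds, so
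$$m_k\log(1+\lambda)+(k-m_k)\log(1-\lambda)\le O(\log k).$$
It follows that
$$\limsup_k \frac{m_k}{k}\le\frac{-\log(1-\lambda)}{\log(1+\lambda)-\log(1-\lambda)}.$$
The right side tends to $1/2$ as $\lambda$ tends to 0. ■

### 4.2 The founders

Let $d_0,d_1,\dots$ list the total players. Choose a sequence $(b_t,\ell(t))$, $t\in N$, in which every pair consisting of a total player and a natural number occurs infinitely often. We define total players $g_t$, the *founders*, by recursion on $t$. The number $\ell(t)$ is the *label* of $g_t$.

(13) DEFINITION: The *register* of $g_t$ is the list
$$(q_0,\dots,q_{2t-1})=(g_0,\dots,g_{t-1},d_0,\dots,d_{t-1}).$$
An entry $q_s$ is *friendly* if $s<t$ and $\ell(s)=\ell(t)$. Let $\tau$ have length $k$, and suppose that $g_t$ has been defined on shorter sequences. Put $\sigma=\hat g_t(\tau)$, and say that an entry $q$ *fits* if $\hat q(\sigma)=\tau$.

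- (a) If $k<t$, then $g_t(\tau)=b_t(\tau)$.
- (b) If $t\le k<3t$, then $g_t(\tau)=1-q_{k-t}(\tau)$.
- (c) If $k\ge3t$ and some entry fits, let $q$ be the first that does. Then $g_t(\tau)=q(\sigma)$ if this entry is friendly, and $g_t(\tau)=1-q(\sigma)$ otherwise.
- (d) If $k\ge3t$ and no entry fits, then $g_t(\tau)=z_t(k)$.

Each founder is built from finitely many total computable functions, and is thus a total player.

(14) LEMMA:

- (a) For every total strategy $f$ and all $n,i$, there are infinitely many $t$ such that $\ell(t)=i$ and $g_t$ agrees with $f$ on all sequences of length less than $n$. In particular, for every $\sigma$, infinitely many founders with label $i$ start with $\sigma$.
- (b) If $q$ is in the register of $g_t$ and $|\sigma|\ge3t$, then $\hat g_t(\sigma)\ne\hat q(\sigma)$. Hence no strategy passes for both $g_t$ and $q$ against the same opponent.

*Proof:* For (a), take a total player $b$ that agrees with $f$ on the sequences in question, and any $t\ge n$ with $(b_t,\ell(t))=(b,i)$. For (b), if $q=q_m$ then (13)b makes the two replies differ in position $t+m$. ■

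(15) LEMMA: Suppose that the game between a strategy $f$ and $g_t$ is infinite. In the following, "passes" means "passes against $g_t$."

- (a) If $f$ passes for no entry in the register of $g_t$, then $R\langle g_t,f\rangle$ is a finite variant of $z_t$.
- (b) If $f$ passes for some entry but for no friendly entry, then $f$ shuns $g_t$.
- (c) If $f$ passes for $g_s$ with $s<t$, then $R\langle f,g_t\rangle$ is a finite variant of $z_s$. In this case $f$ learns $g_t$ if $\ell(s)=\ell(t)$, and shuns $g_t$ otherwise.

*Proof:* An entry fits after $k$ rounds just in case its own game with $g_t$ agrees with that of $f$ for $k$ rounds. So the entries for which $f$ passes always fit, and every other entry eventually ceases to fit for good.

If $f$ passes for no entry, then (13)d governs almost all rounds, which proves (a). Otherwise, let $q$ be the first entry for which $f$ passes. In almost all rounds (13)c applies with this entry, and $q(\sigma)$ is the current move of $f$. So $f$ learns $g_t$ if the entry is friendly, and shuns $g_t$ if not. This proves (b).

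In the situation of (c), the first such entry is $q_s=g_s$, since the earlier entries lie in the register of $g_s$ and are excluded by (14)b. This gives the second sentence of (c). For the first, note that every entry in the register of $g_s$ also lies in the register of $g_t$. By (14)b, $g_t$ passes for none of them against $g_s$. Applying (a) to $g_s$, we see that $R\langle f,g_t\rangle=R\langle g_s,g_t\rangle$ is a finite variant of $z_s$. ■

Write $G(i,e)=\{g_s : s<e,\ \ell(s)=i\}$.

(16) COROLLARY: Suppose that $e\le t$ and that the strategy $f$ learns $g_t$. Then either $R\langle g_t,f\rangle$ carries $h_e$, or $f$ passes against $g_t$ for a member of $G(\ell(t),e)$.

*Proof:* If $f$ passes for no entry, then $R\langle g_t,f\rangle$ is a finite variant of $z_t$, which carries $h_e$. Otherwise, by (15)b, $f$ passes for some $g_s$ with $s<t$ and $\ell(s)=\ell(t)$. If $s<e$ we are done. If $s\ge e$, then (15)c shows that both rows of the game are finite variants of $z_s$, which carries $h_e$. ■

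### 4.3 The camps

(17) DEFINITION: A total strategy $a$ is *assembled from* $G(i,e)$ if for every $\sigma$ there is $g\in G(i,e)$ with $\hat a(\sigma)=\hat g(\sigma)$. The camp $A_i$ consists of the total strategies that are assembled from $G(i,e)$ for some $e$.

(18) LEMMA: If $a$ is assembled from $G(i,e)$, then $a$ is computable, and against any given total strategy it passes for some member of $G(i,e)$.

*Proof:* By (14)b, the members of $G(i,e)$ have pairwise different replies to each $\sigma$ of length $3e$. So exactly one of them, $g^\sigma$, has the same reply to $\sigma$ as $a$. Only $g^\sigma$ can then match $a$ on extensions of $\sigma$, so $a(\tau)=g^\sigma(\tau)$ for all $\tau\supseteq\sigma$. Thus $a$ is given by a finite table and finitely many total players. Against a total $f$, it passes for $g^\sigma$ with $\sigma=R\langle f,a\rangle[3e]$. ■

*Proof of Theorem (9)a:* By Lemma (18), $A_i$ consists of total players. It contains the founders with label $i$, which are infinite in number and pairwise distinct by Lemma (14).

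Let $a\in A_i$ and $b\in A_j$. Against $b$, the player $a$ passes for some $g_s$ with label $i$. Against $g_s$, the player $b$ passes for some $g_t$ with label $j$. So the game between $a$ and $b$ is the game between $g_s$ and $g_t$. If $s=t$, they meet in every round. If $s\ne t$, then by (15)c they learn each other when $i=j$, and shun each other when $i\neq j$. Since no total player shuns itself, the camps are disjoint. ■

*Proof of Theorem (9)b:* Let $c\notin A_i$ be a player. If $c(\sigma)$ is undefined for some $\sigma$, then $c$ has a finite game with every founder that starts with $\sigma$. By (14)a, it shuns infinitely many members of $A_i$.

Otherwise $c=d_r$ for some $r$. Since $c$ is not assembled from $G(i,r+1)$, there is $\sigma$ such that $\hat c(\sigma)\ne\hat g(\sigma)$ for all $g\in G(i,r+1)$. Let $g_t$ be any of the infinitely many founders with label $i$ and $t>r$ that start with $\sigma$.

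Against $g_t$, the player $c$ passes for the entry $d_r$. By the choice of $\sigma$, it passes for no member of $G(i,r+1)$. By (14)b, it passes for no $g_s$ with $s>r$, because $d_r$ is in the register of $g_s$. So it passes for no friendly entry, and shuns $g_t$ by (15)b. ■

## 5 Players with special resources

### 5.1 What a modest oracle cannot do

To exploit Corollary (16), we need a single $h_e$ that a given opponent is unable to follow. Fix a randomized $X$-player $c$. For a total strategy $f$, computable or not, consider the following events.

- $I(f)$: the game between $c_\rho$ and $f$ is infinite.
- $W(f,e)$: $c_\rho$ learns $f$, and $R\langle f,c_\rho\rangle$ carries $h_e$.

Note that $W(f,e)\subseteq I(f)$. For a total player $b$, let $T(b,n)$ be the set of total strategies that agree with $b$ on all sequences of length less than $n$.

(19) LEMMA: Let $X$ be modest. Let $T=T(b,n)$, and let $\beta$ be a rational number such that $\Pr(I(f))\ge\beta$ for all $f\in T$. Then there is $e$ such that
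$$\Pr(W(f,e))\le\Pr(I(f))-\beta\quad\text{for all } f\in T.$$

*Proof:* Suppose to the contrary that for every $e$ some $f\in T$ satisfies $\Pr(I(f)\setminus W(f,e))<\beta$. We shall show that $X$ is high.

For $u\in N$, define a partial computable function $\psi_u$ as follows. On input $x$, run the computation of $\delta(x)$ in parallel with those of $\varphi_u(0),\dots,\varphi_u(x)$. If the latter all halt no later than the former, output 0. If the former halts first, output $\delta(x)$. When $\varphi_u$ is total, so is $\psi_u$. When $\varphi_u$ is not total, $\psi_u$ coincides with $\delta$ on all but finitely many arguments.

Let $V(f,u,e,m)$ be the event that the game between $c_\rho$ and $f$ has a completed round $k\ge m$ in which one of two things happens:

- the two miss; or
- $k=\kappa(e,x)$ for some $x$ such that $\psi_u(x)$ is defined and differs from the move of $f$.

We claim that $\varphi_u$ is total if and only if

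$(*)$ there are $e,m$ and a rational $\gamma<\beta$ such that $\Pr(V(f,u,e,m))\le\gamma$ for some $f\in T$.

Suppose that $\varphi_u$ is total. Then $\psi_u=h_e$ for some $e$. Choose $f\in T$ with $\Pr(I(f)\setminus W(f,e))<\beta$. The events $V(f,u,e,m)$ decrease with $m$, and their intersection is $I(f)\setminus W(f,e)$. So $(*)$ holds.

Conversely, let $e,m,\gamma,f$ witness $(*)$. Then $I(f)\setminus V(f,u,e,m)$ has probability at least $\beta-\gamma>0$. For $\rho$ in this event, the sequence $y=R\langle f,c_\rho\rangle$ satisfies $y(k)=c_\rho(y[k])$ for all $k\ge m$, and is thus computable in $X\oplus\rho$. Since $c_\rho$ makes the same moves as $f$ from round $m$ on, the whole game is determined by $f$ and the first $m$ moves of $c_\rho$. So at most $2^m$ sequences $y$ arise, and one of them arises with positive probability. By Lemma (6)b, this $y$ is computable in $X$.

Now $y(\kappa(e,x))=\psi_u(x)$ whenever the right side is defined and $\kappa(e,x)\ge m$. If $\varphi_u$ were not total, a finite modification of $x\mapsto y(\kappa(e,x))$ would extend $\delta$, and $X$ would be PA. This proves the claim.

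It remains to examine the form of $(*)$. The event $V(f,u,e,m)$ is an open set of sequences $\rho$ that can be enumerated from $X\oplus f$, uniformly in $u,e,m$. Hence
$$\{f\in T:\Pr(V(f,u,e,m))\le\gamma\}$$
is a $\Pi^0_1(X)$ subclass of the Cantor space $\{0,1\}^{\mathit{BISEQ}}$, uniformly in $u,e,m,\gamma$. By König's Lemma, its nonemptiness is a $\Pi^0_1(X)$ condition. So $(*)$ is $\Sigma^0_2(X)$.

The set $\{u:\varphi_u\text{ is total}\}$ is therefore both $\Sigma^0_2(X)$ and $\Pi^0_2$, so it is computable in $X'$. It has the degree of $\emptyset''$. Thus $X$ is high, contrary to hypothesis. ■

### 5.2 Oracles

*Proof of Theorem (9)c:* If $X$ is high or PA, Proposition (7) supplies an $X$-player that learns every camp. By (9)a, it lies outside $A_i$.

Now let $X$ be modest, and let the $X$-player $c$ learn $A_i$. For every $\sigma$, some member of $A_i$ starts with $\sigma$, so $c$ is total. Regard $c$ as a randomized $X$-player that ignores its coins, and apply Lemma (19) with $n=0$ and $\beta=1$. We obtain $e$ such that $W(f,e)$ is empty for every total strategy $f$.

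Given $\sigma$, choose a founder $g_t$ with label $i$ and $t\ge e$ that starts with $\sigma$. Since $c$ learns $g_t$ and $W(g_t,e)$ is empty, Corollary (16) shows that $c$ passes against $g_t$ for some $g\in G(i,e)$. In particular, $\hat c(\sigma)=\hat g(\sigma)$. So $c$ is assembled from $G(i,e)$, and $c\in A_i$. ■

### 5.3 The probability of learning

The idea for (9)d is that $c$ must reveal which early founder it is passing for while its opponent still looks like $b$. Some care is needed because $c$ may stall.

*Proof of Theorem (9)d:* Fix $\varepsilon>0$ and a finite set $F\subseteq N\setminus\{i\}$. The numbers
$$\alpha_n=\inf\{\Pr(I(f)):f\in T(b,n)\}$$
are nondecreasing in $n$. Let $\alpha$ be their limit. Choose $n_0$ and a rational $\beta$ with $\alpha-\varepsilon<\beta\le\alpha_{n_0}$. Let $e$ be given by Lemma (19) for $T(b,n_0)$ and $\beta$.

Choose $m$ such that the event $D$, that $c_\rho$ meets $b$ in every round from $m$ on, has probability at least $L(c,b)-\varepsilon$. By (9)a, each member of the finite set $\bigcup_{j\in F}G(j,e)$ shuns $b$. So there is $n\ge\max(n_0,3e)$ such that each of them misses $b$ in some round $k$ with $m\le k<n$.

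For $j\in F$, let $E_j$ be the event that the first $n$ rounds of the game between $c_\rho$ and $b$ are completed, and coincide with those of the game between $g$ and $b$ for some $g\in G(j,e)$. Each $E_j$ is disjoint from $D$ by the choice of $n$. The $E_j$ are pairwise disjoint by (14)b, since $n\ge3e$. Hence
$$\Pr(D)+\sum_{j\in F}\Pr(E_j)\le1.$$

Since $\alpha_n\le\alpha$, some $f\in T(b,n)$ has $\Pr(I(f))<\alpha+\varepsilon$. Choose $n'\ge n$ such that the first $n'$ rounds of the game between $c_\rho$ and $f$ are completed with probability less than $\alpha+\varepsilon$.

Given $j\in F$, use (14)a to find $g_t$ with label $j$ and $t\ge e$ that agrees with $f$ on all sequences of length less than $n'$. Then $g_t\in T(b,n)\subseteq T(b,n_0)$ and $\Pr(I(g_t))<\alpha+\varepsilon$. By the choice of $e$,
$$\Pr(W(g_t,e))<\alpha+\varepsilon-\beta<2\varepsilon.$$
If $c_\rho$ learns $g_t$ and $W(g_t,e)$ fails, then by Corollary (16) it passes against $g_t$ for a member of $G(j,e)$. Since $g_t$ behaves like $b$ for $n$ rounds, $E_j$ then holds. Thus
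$$L(c,A_j)\le L(c,g_t)\le\Pr(E_j)+2\varepsilon.$$
Summing over $F$ gives $L(c,b)+\sum_{j\in F}L(c,A_j)\le1+(2|F|+1)\varepsilon$. As $\varepsilon$ and $F$ were arbitrary, the result follows. ■

### 5.4 The frequency of meetings

*Proof of Theorem (9)e:* Let $c=c^r$. For $s<r$, put
$$\mu_s(\sigma)=\Pr(\hat c_\rho(\sigma)=\hat g_s(\sigma)).$$
This quantity does not increase when $\sigma$ is extended. By (14)b, $\sum_{s<r}\mu_s(\sigma)\le1$ whenever $|\sigma|\ge3r$.

Choose $\sigma_1\subseteq\sigma_2\subseteq\cdots$, with $|\sigma_1|\ge3r$, such that
$$\mu_s(\sigma)\ge\mu_s(\sigma_k)-1/k\quad\text{for all } s<r \text{ and all }\sigma\supseteq\sigma_k.$$
To obtain $\sigma_k$, treat each $s<r$ in turn, extending the current sequence until $\mu_s$ is within $1/k$ of its infimum over extensions. Further extension preserves this property. Let $\nu_s=\lim_k\mu_s(\sigma_k)$, and let $p_j$ be the sum of the $\nu_s$ with $s<r$ and $\ell(s)=j$. Then $p=\sum_jp_j\le1$.

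Fix $j$ and $k$, and choose $g_t$ with label $j$ and $t\ge r$ that starts with $\sigma_k$. For $s<r$, let $H_s$ be the event that $c_\rho$ passes for $g_s$ against $g_t$. These events are pairwise disjoint by (14)b. We have $\Pr(H_s)=\lim_n\mu_s(y[n])$, where $y=R\langle g_t,g_s\rangle$ extends $\sigma_k$. So both $\Pr(H_s)$ and $\nu_s$ lie between $\mu_s(\sigma_k)-1/k$ and $\mu_s(\sigma_k)$.

On $H_s$, by (15)c, $\mathit{freq}(c_\rho,g_t)$ is 1 if $\ell(s)=j$, and 0 otherwise. Outside all the $H_s$, Lemma (15) shows that either $c_\rho$ shuns $g_t$, or $R\langle g_t,c_\rho\rangle$ is a finite variant of some $z_s$ with $r\le s\le t$. By (12)b, the frequency there is almost surely at most $1/2$. Therefore
$$U(c,A_j)\le U(c,g_t)\le\sum_{s<r,\ \ell(s)=j}\Pr(H_s)+\frac12\Big(1-\sum_{s<r}\Pr(H_s)\Big)\le p_j+\frac{1-p}2+\frac r{2k}.$$
Now let $k$ tend to infinity. For $i\ne j$, the resulting bounds sum to $p_i+p_j+1-p\le1$. ■

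## 6 Limits of uncooperativeness

### 6.1 Oracles and lotteries

Proposition (7) shows that no choice of camps can withstand more oracles than ours do in (9)c. The other clauses have similar limits.

(20) PROPOSITION:

- (a) If $X$ is uncomputable, then some $X$-player outside all the camps shuns no total player. So (9)b extends to no uncomputable oracle.
- (b) Let $p_j\ge0$ be rationals, only finitely many of them nonzero, with sum $p\le1$. Some randomized player $c$ that never stalls has $U(c,A_j)=p_j+(1-p)/2$ for all $j$. If $p=1$, it also attains equality in (9)d for all $i$ and all $b\in A_i$.

*Proof:* For (a), take the uncomputable strategy $\tau\mapsto X(|\tau|)$. If it shunned a total player $a$, then $X(k)=1-a(X[k])$ for all large $k$, and $X$ would be computable.

For (b), let $c$ follow a fixed member of $A_j$ with probability $p_j$. With the remaining probability $1-p$, let it toss a fresh coin for every move, which almost surely yields frequency $1/2$. The value of $U(c,A_j)$ follows from (9)a. If $p=1$, then (9)a also gives $L(c,a)=p_j$ for all $a\in A_j$. ■

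### 6.2 Learning part of a camp

By (9)a,b, a player that learns all but finitely many members of one camp learns no member of another. It is impossible to replace "all but finitely many" by "infinitely many," however the camps are chosen.

(21) PROPOSITION: If $A,B$ are as in Proposition (8), then some total player learns infinitely many members of each.

*Proof:* Fix $f\in A$ and $g\in B$, and put $x=R\langle f,g\rangle$ and $y=R\langle g,f\rangle$. For each $n$, the set
$$C=\{a\in A:R\langle a,f\rangle[n]=y[n]\}$$
is infinite. Otherwise, consider the player that behaves like $f$ except on extensions of $y[n]$, where it applies the enumeration method to $C\cup\{g\}$. It would learn $A\cup\{g\}$, contrary to (8)b. Symmetrically, for each $n$, infinitely many $b\in B$ satisfy $R\langle b,g\rangle[n]=x[n]$.

Since $f$ learns $A$, it does not learn $g$. Let $n$ be the first round in which they miss, and put $w=x[n]=y[n]$. Infinitely many $a\in A$ begin with $w*y(n)$ against $f$. Infinitely many $b\in B$ begin with $w*x(n)$ against $g$, and each of these agrees with $f$ on all initial segments of $w$. Fix one such $b$, and call it $b^*$.

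Let $c$ agree with $b^*$ on extensions of $w*x(n)$, and with $f$ elsewhere. Then $c$ passes for $f$ against each of the $a$'s, and for $b^*$ against each of the $b$'s. By (8)a, it learns them all. ■

### 6.3 The original camps

Call a total player $a$ *nearly constant* if there is a computable infinite sequence $y$ such that, apart from finitely many exceptions, $a$ takes a single value on the sequences that are not initial segments of $y$. The members of both camps in [Montagna & Osherson, 1999] are nearly constant, by Case 1 in the proof of their Proposition 17. The next result shows that such camps cannot satisfy (9)c, (9)d or (9)e.

(22) PROPOSITION: For every uncomputable $X$, some total $X$-player learns every nearly constant player. Some randomized player that never stalls does so with probability 1.

*Proof:* Define $c$ as follows. It plays 0 in the first two rounds. Thereafter, if the opponent's last two moves agree, it repeats them. If they differ, it plays the first bit of $X$ that it has not yet used.

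Let $a$ be nearly constant, with exceptional sequence $y$. If the moves of $a$ against $c$ are eventually constant, then $c$ learns $a$. If not, then $R\langle c,a\rangle=y$, so the whole game is computable. But in that case $c$ uses every bit of $X$, in rounds that can be read off from the game. This is impossible because $X$ is uncomputable.

For the second assertion, replace $X$ by the sequence of coin tosses, which is almost surely uncomputable. ■
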